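\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,array,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Cmcf}[2]{\mathcal C^{\mathrm{mcf}}_{#1,#2}}
\newcommand{\W}[2]{\mathcal W_{#1,#2}}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathbb N}
\newcommand{\blank}{\square}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Learning Tuple-Substitutable Multiple Context-Free Languages\\
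of Arbitrary Rank in Polynomial Time and Thick Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuriyama proved that, for a fan-out bound \(f\) and a homomorphism \(h\) into a
finite monoid, the \((f,h)\)-tuple-substitutable multiple context-free languages
of fan-out \(f\) are identifiable from positive data. His polynomial time bound
needs a cap on rule rank, and his polynomial data bounds need special binary
presentations.

We remove both restrictions for every \(f\ge2\) and every \(h\). One set-driven
learner identifies the whole class in quadratic time, from characteristic samples
polynomial in the size and ordinary thickness of any grammar of fan-out \(f\) for
the target. Its hypotheses are counter automata. They convert in polynomial time
into binary grammars whose fan-out is bounded in terms of \(h\). By known lower
bounds, thickness cannot be omitted and the data bound fails at \(f=1\).

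The proof shows that substitutability for pairs leaves only polynomially many
inequivalent words of each length. A traversal of a derivation tree then meets
only polynomially many inequivalent situations, and their repetitions supply
short periods for the target language.
\end{abstract}

\section{Introduction}

Gold's theorem prevents broad language families from being identified from
positive examples \cite{Gold}. Substitutability avoids this obstacle by promising
that expressions with one accepting context in common have all their accepting
contexts in common. Clark and Eyraud used this promise for context-free languages
\cite{CE}, and Yoshinaka extended it to tuples and multiple context-free grammars
(MCFGs) \cite{Y11}.

Kuriyama \cite{K} asks for the promise only between tuples that have the same
image under a \emph{finite observation}, that is, a homomorphism
\(h:\Sigma^*\to M\) into a finite monoid. His main theorem
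\cite[Theorem~5.5]{K} gives a set-driven learner with finite characteristic
samples for the resulting class \(\Cmcf{f}{h}\) of languages of fan-out \(f\).
That learner can produce exponentially large hypotheses. For targets of rule rank
at most \(b\), a capped version runs in time \(\|K\|_+^{O(fb)}\) on a sample
\(K\). Polynomial data is obtained for binary presentations whose \(h\)-typed
nonterminals and rules have short witnesses, such as single-spine presentations.

We show that for \(f\ge2\) the entire class is efficiently learnable. Data is
measured against the size \(|G|\) and thickness \(\tau_G\) of a target grammar, as
is customary in distributional learning \cite{WT,Y08,EHY}. Thickness is the
largest, over all nonterminals, of the length of a shortest yield. It does not
involve \(h\).

\paragraph{Main results: efficiency on the full slice.}
Fix \(\Sigma\), \(h\) and \(f\ge2\), and put
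\begin{equation}\label{eq:kappa}
  N:=|\Sigma||M|^2+3,\qquad \kappa:=|\Sigma|^N .
\end{equation}
Implied constants depend on \(\Sigma,f,h\). Table~\ref{tab:results} compares the
guarantees.

\begin{table}[t]
\centering\small
\caption{Guarantees for fixed \(h\) and fixed \(f\ge2\).}
\label{tab:results}
\begin{tabularx}{\textwidth}{YYYY}
\hline
Result & Targets in \(\Cmcf{f}{h}\) & Construction time & Characteristic data\\
\hline
\cite[Theorem 5.5]{K} & all & exponential or worse & finite\\
\cite[Theorem 6.1]{K} & rank at most \(b\) & \(\|K\|_+^{O(fb)}\) & finite\\
\cite[Theorem 6.18]{K} & binary single-spine & \(\|K\|_+^{O(f)}\) & \(O(|G|^3)\)\\
Theorems \ref{thm:main} and \ref{thm:time} & all &
\(O(\|K\|_+^2)\); polynomial with MCFG output & polynomial in \(|G|+\tau_G\)\\
\hline
\end{tabularx}
\end{table}

\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Data.}
There is a set-driven learner such that every \(f\)-MCFG \(G\), of any rank, with
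\(L(G)\in\Cmcf{f}{h}\) has a characteristic sample of size
\[
  O\bigl((|G|+\tau_G)^{4(f+1)(\kappa+1)^2}\bigr)
\]
(Theorem~\ref{thm:main}). Substitutability is needed only for nonempty components
in ordered, separated holes.

\item \textbf{Time.}
The same learner returns an automaton with \(\kappa\) blind counters in time
\(O(\|K\|_+^2)\). An equivalent MCFG of rank two and fan-out \(\kappa\) is
computable in polynomial time (Theorem~\ref{thm:time}). If hypotheses must have
fan-out \(f\), we retain the data bound but prove no time bound
(Corollary~\ref{cor:proper}).

\item \textbf{Parameters.}
A bound on the size of the observation can replace the observation itself
(Corollary~\ref{cor:latent}). For \(f\ge\kappa\), substitutability alone implies
that the target is multiple context-free (Corollary~\ref{cor:collapse}). In
general, none of the thickness parameter, the condition \(f\ge2\), and the
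learner's knowledge of \(f\) can be dropped (Section~\ref{sec:limits}).
\end{enumerate}

\paragraph{Relation to earlier distributional learning.}
The learners of \cite{CE,Y11,K} simulate a target grammar rule by rule. This makes
the running time depend on rank and, under an observation, makes the data depend
on shortest yields of each type. At fan-out one the second cost is unavoidable:
Kuriyama found a fixed observation for which grammars of linear size and thickness
require exponentially long examples \cite[Proposition~6.4]{Kcfg}. Our theorem shows
that no observation behaves in this way once substitutability holds for pairs.
Section~\ref{sec:comparison} gives further comparisons and credits.

\section{Preliminaries and the Target Class}

The alphabet \(\Sigma\) is finite and nonempty, \(\N=\{0,1,\ldots\}\), and
\([k]=\{1,\ldots,k\}\). For \(v\in\N^k\), let \(\|v\|\) be the sum of its entries
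and \(\supp v\) the set of its nonzero coordinates. Vectors are ordered
componentwise. For \(P\subseteq\N^k\), let \(P^*\) be the set of finite sums of
elements of \(P\), including \(0\). The observation \(h\) is given by the
multiplication table of \(M\) and the images of the letters.

\subsection{Positive-data learning}

\begin{definition}[Set-driven learner and characteristic sample]
A \emph{set-driven learner} is a computable map \(\A\) from finite sets
\(K\subseteq\Sigma^*\) to descriptions of languages. A finite set \(K_0\subseteq L\)
is \emph{characteristic} for \(L\) if \(L(\A(K))=L\) for all finite \(K\) with
\(K_0\subseteq K\subseteq L\). The size of \(K\) is
\(\|K\|_+=\sum_{w\in K}\max(1,|w|)\).
\end{definition}

A \emph{text} for \(L\) is an enumeration of \(L\), with repetitions and pauses
allowed. If \(L\) has a characteristic sample, then on every text the hypotheses
are correct from the moment that sample has appeared.

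\subsection{Grammars and thickness}
\label{sec:grammars}

We use MCFGs as in \cite{Seki}. A nonterminal \(A\) derives tuples of words of a
fixed arity \(\mu(A)\ge1\), its \emph{fan-out}. The start symbol has fan-out one.
A rule of \emph{rank} \(r\ge0\) is written
\(A\to(\alpha_1,\ldots,\alpha_{\mu(A)})(B_1,\ldots,B_r)\). The \(\alpha_i\) are
words over terminals and variables. There is one variable for each component of
each child, and it is used at most once in the rule. The grammar is
\emph{nondeleting} if each variable is used exactly once. An \(f\)-MCFG has all
fan-outs at most \(f\), and its language is an \(f\)-MCFL.

\begin{definition}[Size and thickness]
For a nonempty target we assume that every nonterminal derives some tuple. The
size \(|G|\) is the total number of symbols in the rules. The \emph{thickness}
\(\tau_G\) is the least number such that every nonterminal derives a tuple of total
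length at most \(\tau_G\).

A nondeleting grammar is \emph{\(n\)-bounded} if it has at most \(n\) nonterminals,
thickness at most \(n\), and at most \(n\) children and \(n\) terminal occurrences
in each rule.
\end{definition}

\begin{lemma}[Removing deletion]\label{lem:nondeleting}
Every \(f\)-MCFG \(G\) as above has an equivalent \(n\)-bounded \(f\)-MCFG, where
\(n=2^f(|G|+\tau_G)\).
\end{lemma}

\begin{proof}
We use the standard construction \cite{Seki}. Take nonterminals \((A,I)\) with
\(\emptyset\ne I\subseteq[\mu(A)]\). From each rule for \(A\), keep the output
components in \(I\). Pair each child with the set of its components that are still
used, and drop the child if that set is empty. Dropped children derive some tuple,
so by induction on derivations \((A,I)\) derives exactly the projections to \(I\)
of the tuples of \(A\). No rule or shortest yield becomes longer.
\end{proof}

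We also use the \emph{product} of a nondeleting grammar with a finite automaton
without \(\eps\)-moves \cite{Seki}. Its nonterminals, called \emph{labels}, are
nonterminals of the grammar with a start state and an end state assigned to each
component. Its rules come from the original rules by labelling the nonterminals and
replacing each terminal by a transition reading it. Each \(\alpha_i\) must then be
a path between its two assigned states, where a variable counts as an edge between
its own two states. A derivation tree is \emph{complete} if its root is the start
symbol labelled with an initial and a final state. The yields of complete trees
are exactly the accepting runs on words generated by the grammar.

\subsection{Contexts and substitutability}

A \emph{separated context} of arity \(d\) is a word
\(E=u_0\blank u_1\cdots\blank u_d\) with \(u_0,u_d\in\Sigma^*\) and
\(u_1,\ldots,u_{d-1}\in\Sigma^+\). Filling its holes from left to right with
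\(\vec x\) gives \(E[\vec x]\). Two tuples have the \emph{same type} if
\(h(x_i)=h(y_i)\) for all \(i\).

\begin{definition}[The target class]
A language \(L\) is \emph{weakly \((f,h)\)-substitutable} if
\begin{equation}\label{eq:subst}
  E[\vec x],\ E[\vec y],\ E'[\vec x]\in L\quad\Longrightarrow\quad E'[\vec y]\in L
\end{equation}
for all \(1\le d\le f\), all \(\vec x,\vec y\in(\Sigma^+)^d\) of the same type, and
all separated contexts \(E,E'\) of arity \(d\). Let \(\W{f}{h}\) be the class of
weakly \((f,h)\)-substitutable \(f\)-MCFLs.
\end{definition}

This is Yoshinaka's condition \cite{Y11} guarded by \(h\), a convention also used
in \cite{Ktrade}. The \emph{\((f,h)\)-tuple substitutability} of \cite{K} demands
\eqref{eq:subst} also for empty components and for adjacent or permuted holes, and
\(\Cmcf{f}{h}\) consists of the \(f\)-MCFLs with that property. Hence
\(\Cmcf{f}{h}\subseteq\W{f}{h}\).

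\section{Examples}

For suitable \(h\), the class \(\Cmcf{2}{h}\) contains \(\{a^ib^ic^i:i\ge1\}\), the
cross-serial language \(\{a^ib^jc^id^j:i,j\ge1\}\), and MIX \cite[Section~3]{K}.
The next two examples show the costs that an efficient learner must avoid.

\begin{example}[The cost of rank]
On \(K=\{a^m\}\), the uncapped learner of \cite{K} creates a rule for every
factorization of \(a^m\) into nonempty words. It therefore outputs at least
\(2^{m-1}\) rules.
\end{example}

\begin{example}[The cost of typing]
Let \(h(w)\) be the set of letters in \(w\). The context-free grammar
\[
  S\to B\mid A_m,\quad B\to a\mid b\mid BB,\quad A_0\to a,\quad
  A_i\to A_{i-1}A_{i-1}\mid b\quad(1\le i\le m)
\]
generates \(\{a,b\}^+\in\Cmcf{f}{h}\). It has size \(O(m)\) and thickness one. The
only word of type \(\{a\}\) derived from \(A_m\) is \(a^{2^m}\), so a sample that
exhibits every typed nonterminal is exponentially large.
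\end{example}

The next family shows how cautious a learner must be: simultaneous growth in
\(2f+1\) places licenses no generalization.

\begin{proposition}[Diagonal languages]\label{prop:diagonal}
Let \(m=2f+1\) and \(w_i=a_1^i\cdots a_m^i\). Let \(h\) record the first letter,
the last letter and the set of length-two factors of a nonempty word, with a
separate value for \(\eps\). Every subset of \(\{w_i:i\ge1\}\) is
\((f,h)\)-tuple-substitutable, and the whole set belongs to \(\Cmcf{f+1}{h}\).
\end{proposition}

\begin{proof}
Let \(\vec x,\vec y\) have the same type, with \(E[\vec x]=w_i\), \(E[\vec y]=w_j\)
and \(E'[\vec x]=w_l\). The word \(E'[\vec y]\) has the type of \(w_l\), so it lies
in \(a_1^+\cdots a_m^+\). Counting letters gives \(E'[\vec y]=w_{l+j-i}\). Thus the
whole set is substitutable at every arity. It is an \((f+1)\)-MCFL, since one
nonterminal can derive the tuples
\((a_1^ia_2^i,\ldots,a_{m-2}^ia_{m-1}^i,a_m^i)\).

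If the arity is at most \(f\), some letter \(a_s\) neither begins nor ends any
component of \(\vec x\). If \(a_s\) is absent from \(\vec x\), it is absent from
\(\vec y\), and \(j=i\). Otherwise a component of \(\vec x\) contains
\(a_{s-1}a_s^ia_{s+1}\), and \(l=i\). So \(E'[\vec y]\) is \(w_l\) or \(w_j\).
\end{proof}

\section{The Counter Learner}

We first show that all targets identify certain words, and that this reduces every
word to one of finitely many patterns with integer exponents. The learner then
works with the exponent vectors.

\subsection{Identifications forced by the observation}

\begin{definition}[Forced congruence and loops]
Write \(u\sim u'\) if \(\alpha u\beta\in L\Leftrightarrow\alpha u'\beta\in L\) for
all words \(\alpha,\beta\) and all weakly \((2,h)\)-substitutable languages \(L\).

A \emph{loop} is a triple of words \((x,z,y)\) such that \(z=az'\) and \(y=ay'\)
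for a letter \(a\), the words \(x,y'\) are nonempty, \(h(xz)=h(x)\), and
\(h(z'y)=h(y')\). A nonempty word \(z\) is \emph{idempotent} if \(h(zz)=h(z)\).
\end{definition}

The relation \(\sim\) is a congruence. For \(f\ge2\), every weakly
\((f,h)\)-substitutable language is a union of its classes. This is our only use
of the assumption \(f\ge2\).

\begin{lemma}[Transfer]\label{lem:transfer}
For every loop \((x,z,y)\), every word \(u\) and every \(j\ge0\),
\[
  xz^{j+1}y\,u\,xy\ \sim\ xz^jy\,u\,xzy .
\]
\end{lemma}

\begin{proof}
Let \(L\) be weakly \((2,h)\)-substitutable, and put
\(w=\alpha xz^{j+1}yuxy\beta\) and \(w'=\alpha xz^jyuxzy\beta\).

The pairs \((xz^{j+1},y')\) and \((xz^j,z'y)\) have the same type. Both turn
\(\alpha\blank a\blank uxy\beta\) into \(w\). They turn
\(\alpha\blank yuxa\blank\beta\) into \(w\) and \(w'\), respectively. So \(w\in L\)
implies \(w'\in L\).

The pairs \((x,z'y)\) and \((xz,y')\) also have the same type. Both turn
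\(\alpha xz^jyu\blank a\blank\beta\) into \(w'\). They turn
\(\alpha\blank z^jyuxa\blank\beta\) into \(w'\) and \(w\), respectively. This gives
the converse. All components are nonempty and all four contexts are separated.
\end{proof}

\begin{corollary}[Transfer of idempotent powers]\label{cor:transfer}
If \(z\) is idempotent and \(i,j\ge3\), then \(z^iuz^j\sim z^{i+j-3}uz^3\) for
every word \(u\).
\end{corollary}

\begin{proof}
The triple \((z,z,z^2)\) is a loop, so \(z^iuz^4\sim z^{i+1}uz^3\) for \(i\ge3\).
Multiply on the right by powers of \(z\) and iterate.
\end{proof}

\begin{lemma}[Existence of loops]\label{lem:loops}
Every word of length \(N\), as defined in \eqref{eq:kappa}, equals \(xzy\) for some
loop \((x,z,y)\).
\end{lemma}

\begin{proof}
For a word \(a_1\cdots a_N\), consider the triples
\(\bigl(h(a_1\cdots a_{i-1}),a_i,h(a_{i+1}\cdots a_N)\bigr)\) with
\(2\le i\le N-1\). There are more than \(|\Sigma||M|^2\) indices, so two indices
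\(i<j\) give the same triple. Take \(x=a_1\cdots a_{i-1}\), \(z=a_i\cdots a_{j-1}\)
and \(y=a_j\cdots a_N\).
\end{proof}

\subsection{Frames and the normal form}

\begin{definition}[Frame]
A \emph{frame} with \(k\ge0\) blocks is a sequence of words
\(F=(u_0,z_1,u_1,\ldots,z_k,u_k)\) in which the \(z_i\) are idempotent and have a
common length. For \(v\in\N^k\), put
\[
  F(v):=u_0\,z_1^{3+v_1}\,u_1\cdots z_k^{3+v_k}\,u_k .
\]
The displayed power of \(z_i\) is the \(i\)th \emph{block}. The frame is
\emph{injective} if \(v\mapsto F(v)\) is injective.
\end{definition}

\begin{theorem}[Counter normal form]\label{thm:normal}
From \(h\) one can compute
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item a complete deterministic finite automaton with state set \(Q\), each of whose
transitions increments at most one of \(\kappa\) counters, and
\item for each \(q\in Q\), an injective frame \(F_q\) with \(k_q\le\kappa\) blocks
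and a partial map \(\lambda_q\) from the counters to \([k_q]\),
\end{enumerate}
with the following property. Suppose that reading \(w\) from zero counters leads to
the state \(q=q(w)\). Let \(v(w)_i\) be the sum of the resulting values of the
counters in \(\lambda_q^{-1}(i)\). Then
\[
  w\sim F_q(v(w))\qquad\text{and}\qquad |w|=|F_q(v(w))| .
\]
In particular, the words of length at most \(m\) lie in at most
\(|Q|(m+1)^\kappa\) classes of \(\sim\).
\end{theorem}

\begin{proof}
For each \(t\in\Sigma^N\), fix a loop with \(t=x_tz_ty_t\). While reading the input,
maintain a list of distinct words \(t_1,\ldots,t_s\in\Sigma^N\), exponents
\(n_1,\ldots,n_s\ge1\), and a buffer \(r\) of length less than \(N\). These data
represent the word
\begin{equation}\label{eq:represented}
  x_{t_1}z_{t_1}^{n_1}y_{t_1}\cdots x_{t_s}z_{t_s}^{n_s}y_{t_s}\,r .
\end{equation}
The list and buffer start empty, and each input letter is appended to the buffer.
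Suppose the buffer becomes a word \(t\) of length \(N\). If \(t\) is not listed,
append it to the list with exponent one and empty the buffer. If \(t=t_i\),
increase \(n_i\) by one and replace the buffer by the shorter word \(x_ty_t\). By
Lemma~\ref{lem:transfer}, the word \eqref{eq:represented} is always congruent to
the input read so far. It also has the same length.

Choose \(e\ge1\) such that the \(e\)th power of every element of \(M\) is
idempotent, and put \(e_t=e\,N!/|z_t|\). The words \(z_t^{e_t}\) are idempotent and
have a common length. Store the exponent \(n\) of \(t\) as \(n=\bar n+e_tc_t\),
where \(\bar n=n\) if \(n<3e_t\), and \(3e_t\le\bar n<4e_t\) otherwise. The list,
the buffer and the numbers \(\bar n\) form the finite state. The \(c_t\) are the
counters: when \(\bar n\) reaches \(4e_t\), it is reset to \(3e_t\) and \(c_t\) is
incremented. If \(\bar n<3e_t\), the factor \(x_tz_t^ny_t\) is determined by the
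state. Otherwise it equals
\[
  x_t\,(z_t^{e_t})^{3+c_t}\,z_t^{\bar n-3e_t}y_t .
\]
So each state determines a frame that expresses \eqref{eq:represented}.

If this frame has \(z_iu_i=u_iz_{i+1}\) for some \(1\le i<k\), then
\[
  z_i^{3+v_i}u_iz_{i+1}^{3+v_{i+1}}=z_i^{3+v_i+v_{i+1}}\,u_iz_{i+1}^3 .
\]
Merge the two blocks and add their coordinates. Repeat until no such index remains.
This defines \(F_q\) and \(\lambda_q\).

To prove injectivity, suppose \(F_q(v)=F_q(v')\). Let \(i\) be the first index at
which \(v\) and \(v'\) differ, say with \(\delta=v'_i-v_i>0\). Comparing lengths
gives \(i<k_q\). After cancelling the common prefix, we find that \(u_iz_{i+1}\) is
a prefix of \(z_i^\delta u_iz_{i+1}\). It is therefore a prefix of the infinite word
\(z_iz_iz_i\cdots\), and then so is \(z_iu_i\). These two prefixes have equal
length, so \(z_iu_i=u_iz_{i+1}\), a contradiction.

The last assertion follows from \(\|v(w)\|\le|w|\).
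\end{proof}

\subsection{Admissible periods and the hypothesis}

One tuple component can lengthen two blocks, one at each of its ends, provided that
the blocks between them stay unchanged. The following definition records this
constraint.

\begin{definition}[Admissible period]
Let \(U\subseteq[k]\). A \emph{link} of \(U\) is a singleton in \(U\), or a pair of
elements of \(U\) with no element of \(U\) strictly between them. A vector
\(p\in\N^k\) \emph{fits} \(U\) if \(\supp p\) is covered by at most \(f\) links of
\(U\). For a linear ordering \(\pi\) of \([k]\), the vector \(p\) is
\emph{\(\pi\)-admissible} if it fits some initial segment of \(\pi\). Betweenness
always refers to the usual order of the integers.
\end{definition}

A vector with at most \(f\) nonzero entries fits \([k]\), so it is admissible for
every \(\pi\). A vector with more than \(2f\) nonzero entries is never admissible.

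\begin{definition}[The learner]\label{def:learner}
For a finite sample \(K\) and \(q\in Q\), put
\[
  O_q(K):=\{v\in\N^{k_q}:F_q(v)\in K\}\ \cup\ \{v(w):w\in K,\ q(w)=q\}.
\]
For \(c\in O_q(K)\) and an ordering \(\pi\) of \([k_q]\), put
\[
  P_K(q,c,\pi):=\{p\in\N^{k_q}:c+p\in O_q(K),\ p\text{ is \(\pi\)-admissible}\}.
\]
The hypothesis \(\A(K)\) accepts a word \(w\) with \(q(w)=q\) if and only if
\(v(w)\in c+P_K(q,c,\pi)^*\) for some \(c\in O_q(K)\) and some \(\pi\).
\end{definition}

Section~\ref{sec:time} presents this hypothesis as an automaton and as a grammar.

\section{Soundness and Exact Reconstruction}

In this section \(f\ge2\) and \(L\) is weakly \((f,h)\)-substitutable. For a frame
\(F\) with \(k\) blocks we write
\[
  V_F:=\{v\in\N^k:F(v)\in L\}.
\]
By Theorem~\ref{thm:normal}, a word \(w\) with \(q(w)=q\) lies in \(L\) exactly
when \(v(w)\in V_{F_q}\).

\subsection{Soundness}

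\begin{lemma}[Repeating an observed difference]\label{lem:repeat}
Suppose \(c,c+p\in V_F\) and \(p\) fits \(U\). If \(v\in\N^k\) agrees with \(c\)
outside \(U\), then \(v\in V_F\Leftrightarrow v+p\in V_F\).
\end{lemma}

\begin{proof}
Assume \(p\ne0\), and cover \(\supp p\) by at most \(f\) links. A nonempty subset of
a link is a link, so we may take them disjoint. For each link we select a factor of
\(F(v)\) and a replacement of the same type.

For a link \(\{i\}\), select the first copy of \(z_i\) in block \(i\), with
replacement \(z_i^{1+p_i}\). For a link \(\{i,j\}\) with \(i<j\), select the factor
\(z_i\gamma z_j\) running from the last copy of \(z_i\) in block \(i\) through the
first copy of \(z_j\) in block \(j\), with replacement
\(z_i^{1+p_i}\gamma z_j^{1+p_j}\). The blocks in \(\gamma\) have indices outside
\(U\), so \(\gamma\) is the same for \(v\) and for \(c\).

The selected factors are disjoint, and each is followed by at least two unselected
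copies of a block word. We thus obtain tuples \(\vec x,\vec y\) of the same type,
independent of \(v\), and a separated context \(E_v\) with \(E_v[\vec x]=F(v)\) and
\(E_v[\vec y]=F(v+p)\). Both \(E_c[\vec x]\) and \(E_c[\vec y]\) lie in \(L\). Apply
\eqref{eq:subst} in each direction.
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
If \(K\subseteq L\) is finite, then \(K\subseteq L(\A(K))\subseteq L\).
\end{proposition}

\begin{proof}
For the first inclusion take \(c=v(w)\). For the second, note that
\(O_q(K)\subseteq V_{F_q}\). Consider \(c+p_1+\cdots+p_s\) with \(c\in O_q(K)\) and
\(p_j\in P_K(q,c,\pi)\). Choose an initial segment \(U_j\) of \(\pi\) that \(p_j\)
fits, and number the summands so that \(U_1\subseteq\cdots\subseteq U_s\). Then
\(c+p_1+\cdots+p_{j-1}\) agrees with \(c\) outside \(U_j\). By
Lemma~\ref{lem:repeat} and induction, every partial sum lies in \(V_{F_q}\).
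\end{proof}

\subsection{Derivations inside a frame}

Now let \(L\) be generated by an \(n\)-bounded \(f\)-MCFG \(G\), and fix a frame
\(F\). Until Theorem~\ref{thm:main}, implied constants may also depend on \(F\).
They never depend on \(G\).

Build a nondeterministic automaton for \(F\) as follows. Start with a path spelling
\(F(0)\) from the initial to the final state, called the \emph{backbone}. At the
state reached after the first copy of \(z_i\) in block \(i\), attach a new cycle
spelling \(z_i\). The \(k\) cycles are disjoint. The states of cycle \(i\), including
its backbone state, are the \emph{\(i\)-states}. The first transition of cycle \(i\)
has as its \emph{weight} the \(i\)th unit vector, and all other transitions have
weight zero. For each \(v\in\N^k\) there is one accepting run of weight \(v\). It
spells \(F(v)\) and uses each backbone transition once.

Trees below are derivation trees in the product of \(G\) with this automaton. The
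weight \(\wt\) of a set of nodes is the total weight of the transitions in their
rules. For a node \(\nu\), the notation \(\wt(\nu)\) refers to its whole subtree.
Thus
\begin{equation}\label{eq:weights}
  V_F=\{\wt(T):T\text{ is a complete tree}\}.
\end{equation}
In a complete tree, each component of each node occupies a possibly empty interval
of the run, and the label gives the states at its ends. For a label \(X\), let
\(I(X)\) be the set of \(i\) such that an \(i\)-state occurs in \(X\). Let
\(\Lambda=O(n)\) be the number of labels, and put
\[
  H:=\Lambda(\Lambda+1)=O(n^2).
\]
Height is the number of nodes on a longest branch.

Suppose a node of a complete tree and a proper descendant have the same label \(X\).
The nodes in the subtree of the former but not of the latter form a \emph{pump} with
label \(X\). A pump can be removed, or inserted any number of times at any node
labelled \(X\) of a complete tree, and the result is again complete.

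\begin{lemma}[Support of a pump]\label{lem:pump}
A pump \(C\) with label \(X\) contains no backbone transition, and
\(\supp\wt(C)\subseteq I(X)\).
\end{lemma}

\begin{proof}
Repeating \(C\) would repeat any backbone transition in it, which is impossible in
an accepting run. Suppose \(C\) contains a transition of cycle \(i\). Follow the run
forward from that transition until first reaching an end of a component of the upper
or lower node. All transitions passed belong to \(C\), so the run has stayed in cycle
\(i\). The state reached is an \(i\)-state occurring in \(X\).
\end{proof}

The next proof begins with the classical decomposition behind Parikh's theorem
\cite{Parikh}.

\begin{lemma}[Shallow admissible decomposition]\label{lem:decomposition}
For every \(v\in V_F\) there are a complete tree \(T_0\) of height at most \(H\),
pumps \(C_1,\ldots,C_s\) of height at most \(H+1\), and an ordering \(\pi\) such that
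\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(v=\wt(T_0)+\sum_j\wt(C_j)\), and the label of each \(C_j\) occurs in \(T_0\);
\item every \(p\in\N^k\) with \(p\le\wt(C_j)\) for some \(j\) is \(\pi\)-admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with a complete tree of weight \(v\). If its height exceeds \(H\), take a
longest branch in a subtree of height exactly \(H+1\). Some label occurs at least
\(\Lambda+2\) times on it, giving \(\Lambda+1\) disjoint pumps. Mark one node of the
tree for each label that occurs. One of these pumps has no marked node, and removing
it preserves the set of labels. Iterating proves~(i).

List the nodes of \(T_0\) as \(\nu_1,\nu_2,\ldots\), with ancestors before
descendants. Let \(X_t\) be the label of \(\nu_t\), and put
\(U_t=I(X_1)\cup\cdots\cup I(X_t)\). These sets form a chain, so some ordering \(\pi\)
has all of them as initial segments.

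We claim that the indices contributed to \(I(X_t)\) by one component of \(\nu_t\), if
there are any, form a link of \(U_t\). Otherwise the component runs from an
\(i\)-state to a \(j\)-state, and \(i<l<j\) for some \(l\in U_t\). The run visits the
cycles in order, so all its visits to \(l\)-states are strictly inside this component.
Since \(l\in U_t\), a component of some \(\nu_{t'}\) with \(t'\le t\) has an end at
such a visit. But \(\nu_{t'}\) is not a proper descendant of \(\nu_t\). Each of its
components therefore contains the given component or lies to one side of it. This
contradiction proves the claim.

So \(I(X_t)\) is covered by at most \(f\) links of \(U_t\). With (i) and
Lemma~\ref{lem:pump}, this proves~(ii).
\end{proof}

\subsection{Short periods from thickness}

The trees and pumps just obtained have polynomial height but may have exponential
weight. We now show that almost all of this weight is a sum of short vectors that
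have no effect on membership.

\begin{definition}[Neutral vector and free node]
A vector \(p\in\N^k\) is \emph{neutral} if \(|\supp p|\le f\) and
\(v\in V_F\Leftrightarrow v+p\in V_F\) for all \(v\in\N^k\). A node is \emph{free} if
its subtree contains no backbone transition.
\end{definition}

If \(p\le p'\) are neutral, then \(p'-p\) is neutral, because
\begin{equation}\label{eq:difference}
  v+p'-p\in V_F\iff v+p'\in V_F\iff v\in V_F .
\end{equation}
Put \(\theta:=4\kappa(f+1)+3f+1\).

\begin{lemma}[Sweeping a free subtree]\label{lem:sweep}
There is a number \(B=O(n^\theta)\) with the following property. If \(\nu\) is a free
node of a complete tree \(T\) of height at most \(3H\), then
\[
  \wt(\nu)=c+p_1+\cdots+p_r,
\]
where \(c\in\N^k\), the \(p_j\) are neutral, and all these vectors have norm at
most \(B\).
\end{lemma}

\begin{proof}
Each nonempty component of a free node stays in one cycle. Hence \(\wt(\nu)\) has at
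most \(f\) nonzero entries. List the nodes of the subtree of \(\nu\) in preorder as
\(\xi_1,\ldots,\xi_s\), and let \(a_t\) be the total weight of the rules at
\(\xi_1,\ldots,\xi_t\). Then
\[
  a_1\le\cdots\le a_s=\wt(\nu),\qquad \|a_1\|\le n,\qquad \|a_{t+1}-a_t\|\le n .
\]
We colour the indices \(t\) with few colours so that equal colours give neutral
differences.

\smallskip\noindent\emph{Step 1: a word of \(L\) for each \(t\).}
Consider the path from the root of \(T\) to \(\xi_t\). A \emph{side node} is a child of
a node of this path that is not itself on the path. There are at most \(3nH\) side
nodes. Call one \emph{finished} if it is among \(\xi_1,\ldots,\xi_t\). The set
\(\{\xi_1,\ldots,\xi_t\}\) consists of the path from \(\nu\) to \(\xi_t\) and the whole
subtrees of the finished side nodes.

Forget the automaton states, so that \(T\) becomes a derivation tree of \(G\). Replace
the subtree at each unfinished side node by a derivation, from the same nonterminal,
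of a tuple of total length at most \(n\). This tuple may have any type. The new tree
yields a word \(W_t\in L\). It consists of the \(O(nH)\) components of finished side
nodes, in the same order as in the yield of \(T\), and \(O(n^2H)\) other letters.

\smallskip\noindent\emph{Step 2: collecting the long parts.}
Consider a component of a finished side node that lies in cycle \(i\) and uses the
weighted transition \(b\) times. If \(b\le3\), it has length \(O(1)\). If \(b\ge4\), it
consists of a factor \(z_i^{b-1}\) and \(O(1)\) other letters. Call that factor an
\emph{\(i\)-stretch}, with \emph{surplus} \(b-4\).

Let \(J_t=\{i_1<\cdots<i_d\}\) be the set of indices that have a stretch. It is
contained in \(\supp\wt(\nu)\), so \(d\le f\). Let \(\beta^t\in\N^k\) list the total
surplus of each index. The vector \(a_t-\beta^t\) receives at most \(n\) from each path
node and at most \(4\) from each component of a finished side node. Therefore
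\begin{equation}\label{eq:error}
  0\le a_t-\beta^t\le\wt(\nu),\qquad \|a_t-\beta^t\|=O(nH)=O(n^3).
\end{equation}

For \(i<j\), the \(i\)-stretches precede the \(j\)-stretches in the yield of \(T\), and
hence in \(W_t\). By Corollary~\ref{cor:transfer}, we may move all the surplus of index
\(i\) into the first \(i\)-stretch. That stretch becomes \(z_i^{3+\beta^t_i}\) and the
others become \(z_i^3\). Consequently
\begin{equation}\label{eq:collected}
  W_t\ \sim\ \gamma_0\,z_{i_1}^{1+\beta^t_{i_1}}\,\gamma_1\cdots
  z_{i_d}^{1+\beta^t_{i_d}}\,\gamma_d ,
\end{equation}
where \(\gamma_j\) begins with \(z_{i_j}^2\) for \(j\ge1\), and every \(\gamma_j\) has
length \(O(n^2H)=O(n^4)\).

\smallskip\noindent\emph{Step 3: the colouring.}
The \emph{colour} of \(t\) consists of \(J_t\), the \(\sim\)-classes of
\(\gamma_0,\ldots,\gamma_d\), and the vector \(a_t-\beta^t\). By
Theorem~\ref{thm:normal} and \eqref{eq:error}, the number of colours is at most some
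\[
  D=O\bigl((n^4)^{\kappa(f+1)}(n^3)^f\bigr)=O(n^{\theta-1}),
\]
independent of \(T\) and \(\nu\).

Let \(t<t'\) have the same colour, and put \(p=a_{t'}-a_t\). Then \(p\ge0\), and
\(p=\beta^{t'}-\beta^t\) is supported in \(J=J_t\). We show that \(p\) is neutral. This
is clear if \(J\) is empty. Otherwise take the tuples \(\vec x=(z_i)_{i\in J}\) and
\(\vec y=(z_i^{1+p_i})_{i\in J}\), which have the same type, and the separated context
\[
  E=\gamma_0\,z_{i_1}^{\beta^t_{i_1}}\blank\,\gamma_1\cdots
  z_{i_d}^{\beta^t_{i_d}}\blank\,\gamma_d .
\]
By \eqref{eq:collected} and equality of colours, \(E[\vec x]\sim W_t\) and
\(E[\vec y]\sim W_{t'}\). So both lie in \(L\). For any \(v\in\N^k\), replace the first
copy of \(z_i\) in each block \(i\in J\) of \(F(v)\) by a hole. This gives a separated
context \(E'\) with \(E'[\vec x]=F(v)\) and \(E'[\vec y]=F(v+p)\). By \eqref{eq:subst},
\(p\) is neutral.

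\smallskip\noindent\emph{Step 4: shortening the sequence.}
If the sequence has more than \(D\) terms, choose \(t<t'\le D+1\) of the same colour.
Then \(p=a_{t'}-a_t\) is neutral and \(\|p\|\le nD\). Delete the terms with indices
\(t+1,\ldots,t'\), and subtract \(p\) from all later terms, keeping their colours.

The new sequence is nondecreasing, has the same first term, and has steps of norm at
most \(n\). Its last term has decreased by \(p\). Each difference of two terms of equal
colour is nonnegative and has decreased by \(0\) or \(p\), so it is still neutral by
\eqref{eq:difference}. We can therefore repeat the operation until at most \(D\) terms
remain. The last term \(c\) then has norm at most \(nD\). Take \(B=nD\).
\end{proof}

\subsection{Completeness and exact reconstruction}

\begin{proposition}[Cover by short admissible linear sets]\label{prop:cover}
There is a number \(R=O(n^{4(f+1)(\kappa+1)})\) such that every \(v\in V_F\) satisfies
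\[
  v\in c+P^*\subseteq V_F
\]
for some \(c\in\N^k\), some ordering \(\pi\), and some set \(P\) of \(\pi\)-admissible
vectors, where \(c\) and all members of \(P\) have norm at most \(R\).
\end{proposition}

\begin{proof}
Take \(T_0,C_1,\ldots,C_s,\pi\) from Lemma~\ref{lem:decomposition}. Inserting pumps and
using \eqref{eq:weights} gives
\begin{equation}\label{eq:pumped}
  \wt(T_0)+\sum_jm_j\wt(C_j)\in V_F\qquad\text{for all }m_j\in\N .
\end{equation}
Let \(Z\) be the set of neutral vectors of norm at most \(B\).

Each nonfree node of \(T_0\) lies on a path from the root to one of the \(|F(0)|\)
backbone transitions. So \(T_0\) consists of \(O(H)\) nonfree nodes and \(O(nH)\)
subtrees with free roots. By Lemma~\ref{lem:sweep},
\[
  \wt(T_0)=c+g_0,\qquad c\in\N^k,\quad \|c\|=O(nHB),\quad g_0\in Z^* .
\]
A pump \(C_j\) consists of \(O(H)\) nodes on the path from its upper to its lower node,
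and \(O(nH)\) subtrees hanging from that path. Their roots are free by
Lemma~\ref{lem:pump}. Inserting \(C_j\) once into \(T_0\) gives a complete tree of height
at most \(2H+1\le3H\), so Lemma~\ref{lem:sweep} applies to these subtrees. Hence
\[
  \wt(C_j)=p_j+g_j,\qquad p_j\in\N^k,\quad \|p_j\|=O(nHB),\quad g_j\in Z^* .
\]

Put \(P=\{p_1,\ldots,p_s\}\cup Z\). Then \(v\in c+P^*\). The \(p_j\) are
\(\pi\)-admissible by Lemma~\ref{lem:decomposition}(ii), and the members of \(Z\) are
\(\pi\)-admissible because they have at most \(f\) nonzero entries.

Removing neutral summands from \eqref{eq:pumped} shows that
\(c+\sum_jm_jp_j\in V_F\). Adding members of \(Z\) preserves membership, so
\(c+P^*\subseteq V_F\). Finally, \(nHB=O(n^{\theta+3})\) and
\(\theta+3\le4(f+1)(\kappa+1)\).
\end{proof}

\begin{theorem}[Exact reconstruction from polynomial thick data]\label{thm:main}
Fix \(h\) and \(f\ge2\). Let \(G\) be an \(f\)-MCFG of any rank whose language \(L\) is
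nonempty and weakly \((f,h)\)-substitutable. Then there is \(S_G\subseteq L\) with
\[
  \|S_G\|_+=O\bigl((|G|+\tau_G)^{4(f+1)(\kappa+1)^2}\bigr)
\]
such that \(L(\A(K))=L\) for every finite \(K\) with \(S_G\subseteq K\subseteq L\). The
empty sample is characteristic for the empty language. In particular, \(\A\) identifies
\(\W{f}{h}\) and its subclass \(\Cmcf{f}{h}\).
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:nondeleting}. Let \(R\) be the largest bound given by
Proposition~\ref{prop:cover} for the finitely many frames \(F_q\), which depend only on
\(h\). Put
\[
  S_G:=\{F_q(v):q\in Q,\ v\in V_{F_q},\ \|v\|\le2R\}.
\]
This set has \(O(R^\kappa)\) words of length \(O(R)\), which gives the size bound.

Let \(S_G\subseteq K\subseteq L\), let \(w\in L\), and put \(q=q(w)\). Apply
Proposition~\ref{prop:cover} to \(v(w)\in V_{F_q}\) to obtain \(c,\pi,P\). The vectors
\(c\) and \(c+p\), for \(p\in P\), lie in \(V_{F_q}\) and have norm at most \(2R\). They
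therefore belong to \(O_q(K)\). Thus \(P\subseteq P_K(q,c,\pi)\), and \(\A(K)\) accepts
\(w\). Proposition~\ref{prop:sound} gives the other inclusion. Finally,
\(\A(\emptyset)\) accepts nothing.
\end{proof}

\section{Time Complexity and Grammar Hypotheses}
\label{sec:time}

An automaton with \(\kappa\) \emph{blind counters} \cite{Greibach} is a nondeterministic
finite automaton, with \(\eps\)-moves allowed, whose transitions carry vectors in
\(\mathbb Z^\kappa\). It accepts a word if some accepting path for that word has vector
sum zero. We write the vectors in unary.

We use the following theorem of Gebhardt, Meunier and Salvati
\cite[Section~2 and Theorem~1]{GMS}, which sharpens a result of Ho \cite{Ho}. Call a word
over \(\{b_i,\bar b_i:i\in[\kappa]\}\) \emph{balanced} if it has equally many \(b_i\) and
\(\bar b_i\) for each \(i\). The balanced words are generated by an explicit nondeleting
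MCFG \(G_\kappa\) of fan-out \(\kappa\) and rank two.

\begin{theorem}[Construction without a rank cap]\label{thm:time}
Fix \(h\) and \(f\ge2\). For every nonempty finite \(K\), the hypothesis \(\A(K)\) can be
output
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item as an automaton with \(\kappa\) blind counters, in time \(O(\|K\|_+^2)\) on a
random-access machine;
\item as an MCFG of rank at most two and fan-out at most \(\kappa\), in time polynomial in
\(\|K\|_+\), with degree \(O(\kappa)\).
\end{enumerate}
Whether \(\A(K)\) accepts \(w\) is decidable in time polynomial in \(\|K\|_++|w|\).
\end{theorem}

\begin{proof}
For each sample word \(w\), one pass computes \(q(w)\) and \(v(w)\). Since \(F_q\) is
injective, the equation \(F_q(v)=w\) has at most one solution. It is found in linear time
by computing an accepting run of the fixed automaton for \(F_q\). So \(w\) contributes at
most two vectors to \(O_q(K)\), each of norm at most \(|w|\).

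There are constantly many pairs \((q,\pi)\), and admissibility depends only on the support.
A pair of vectors coming from \(w,w'\) is compared, and its difference written, in time
\(O(1+|w|+|w'|)\). All the sets \(P_K(q,c,\pi)\) are therefore listed in time
\(O(\|K\|_+^2)\).

For each \(q\), take a copy of the automaton of Theorem~\ref{thm:normal}, with its initial
state. Redirect its increments according to \(\lambda_q\), omitting those on which
\(\lambda_q\) is undefined. For each pair \((c,\pi)\), add a final state. It is entered from
state \(q\) of this copy by an \(\eps\)-move carrying \(-c\), and has an \(\eps\)-loop
carrying \(-p\) for each \(p\in P_K(q,c,\pi)\). Vectors are padded with zeros to dimension
\(\kappa\). The union of these automata proves~(i).

For (ii), consider a transition that reads \(\sigma\in\Sigma\cup\{\eps\}\) and carries
\(\delta\). Replace it by a path that reads \(b_1\bar b_1\) and then, for each \(i\), reads
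\(|\delta_i|\) copies of \(b_i\) or \(\bar b_i\) according to the sign of \(\delta_i\). Let
the first edge of this path output \(\sigma\) and the others output \(\eps\). The hypothesis
language is the set of outputs of accepting paths with balanced input. Form the product of
\(G_\kappa\) with this automaton, replace each transition by its output, and add a start
symbol leading to the labels of complete trees. The grammar \(G_\kappa\) is fixed, and
labelling one of its rules takes \(O(\kappa)\) choices of states and transitions. Rank and
fan-out are preserved.

To test membership of \(w\), compute \(v(w)\). For each \((c,\pi)\), test whether \(v(w)\) is
reachable from \(c\) by adding periods. Only the at most \((|w|+1)^\kappa\) vectors below
\(v(w)\) need to be considered.
\end{proof}

Syntactic convergence follows from the conservative updating used in \cite{CE,K}.

\begin{corollary}[Explanatory identification with polynomial updates]
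For \(f\ge2\), there is a learner with polynomial update time whose hypotheses, on every text
for a language in \(\W{f}{h}\), stabilize on one correct MCFG.
\end{corollary}

\begin{proof}
Start with \(\A(\emptyset)\). Recompute the hypothesis from all examples seen so far only when
the new example is rejected. By Proposition~\ref{prop:sound}, a wrong hypothesis misses a target
word and is eventually replaced. A recomputation after \(S_G\) has appeared is correct, and a
correct hypothesis is never replaced. Theorem~\ref{thm:time} bounds the time.
\end{proof}

The fan-out \(\kappa\) may exceed \(f\). The data bound also holds within the hypothesis space
of \cite{K}.

\begin{corollary}[Hypotheses of fan-out \(f\)]\label{cor:proper}
For \(f\ge2\), there is a set-driven learner that outputs \(f\)-MCFGs and meets the data bound
of Theorem~\ref{thm:main} on all of \(\Cmcf{f}{h}\).
\end{corollary}

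\begin{proof}
Let \(\widehat G\) be the learner of \cite[Theorem~5.5]{K}. It outputs \(f\)-MCFGs and has a
characteristic sample for each member of \(\Cmcf{f}{h}\). That sample is built effectively from
a grammar, by typing and trimming it and choosing yields and contexts \cite[Section~4]{K}. Up to
renaming there are finitely many \(f\)-MCFGs of each size. So there is a computable function
\(g\), with \(g(m)\ge m\), such that every target with a grammar of size at most \(m\) has a
characteristic sample for \(\widehat G\) inside \(\Sigma^{\le g(m)}\). On input \(K\), output
\[
  \widehat G\bigl(L(\A(K))\cap\Sigma^{\le g(\|K\|_+)}\bigr).
\]
The empty target is immediate. Let \(L=L(G)\) be nonempty and \(S_G\subseteq K\subseteq L\), so
that \(L(\A(K))=L\).

If \(L\) is finite, all periods in Proposition~\ref{prop:cover} are zero. Then \(S_G\) contains
the normal form of every word of \(L\). Normal forms preserve length, so the output is
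\(\widehat G(L)\), which is correct.

If \(L\) is infinite, some \(V_{F_q}\) is infinite, so one of its covering sets \(c+P^*\) has a
nonzero period \(p\). Add the word \(F_q(c+|G|p)\in L\) to \(S_G\). Its length is at least
\(|G|\) and at most \(O(|G|R)\), so the data bound is preserved. Every \(K\) containing the
enlarged sample has \(\|K\|_+\ge|G|\), and the output is again correct.
\end{proof}

\section{The Role of the Observation and the Fan-Out}

\subsection{Weaker assumptions}

The universal refinement of \cite[Theorem~7.10]{K} extends our bounds to an unknown observation
of bounded size. The single-spine assumption of \cite[Theorem~7.11]{K} is no longer needed.

\begin{corollary}[Bounded latent observation]\label{cor:latent}
Fix \(\Sigma\), \(f\ge2\) and \(k\ge1\). The union of the classes \(\W{f}{h}\) over all
observations with \(|M|\le k\) has a polynomial-time set-driven learner with characteristic
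samples polynomial in \(|G|+\tau_G\).
\end{corollary}

\begin{proof}
Up to isomorphism there are finitely many such observations. Let \(h'\) be their product. Tuples
of the same \(h'\)-type have the same \(h\)-type, so the union lies in \(\W{f}{h'}\). Apply
Theorems~\ref{thm:main} and~\ref{thm:time} to \(h'\).
\end{proof}

\begin{corollary}[No grammar assumption at large arity]\label{cor:collapse}
If \(f\ge\max(2,\kappa)\), then every weakly \((f,h)\)-substitutable language has a characteristic
sample for \(\A\) and is a \(\kappa\)-MCFL.
\end{corollary}

\begin{proof}
Fix \(q\). Every vector of \(\N^{k_q}\) has at most \(f\) nonzero entries and fits \([k_q]\). By
Lemma~\ref{lem:repeat}, each nonnegative difference of two members of \(V_{F_q}\) is neutral. By
\eqref{eq:difference}, each neutral vector is a sum of minimal nonzero neutral vectors. Neither
fact uses a grammar. Dickson's lemma gives finitely many minimal members \(c\) of \(V_{F_q}\) and
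finitely many minimal nonzero neutral vectors \(p\). The words \(F_q(c)\) and \(F_q(c+p)\), over
all \(q,c,p\), therefore form a characteristic sample. Theorem~\ref{thm:time}(ii) supplies the
grammar.
\end{proof}

Some lower bound on \(f\) in terms of \(h\) is needed here. Proposition~\ref{prop:diagonal} gives,
for each \(f\), an observation with uncountably many substitutable languages.

\subsection{Assumptions that cannot be removed}
\label{sec:limits}

\begin{remark}[Thickness and fan-out one]
The singletons \(\{a^{2^m}\}\) belong to every \(\Cmcf{f}{h}\) over \(\{a\}\) and have grammars
with \(O(m)\) symbols. So no set-driven learner has characteristic samples polynomial in \(|G|\)
alone \cite[Proposition~6.10]{K}.

For \(f=1\), there is a fixed observation with finite targets of grammar size and thickness
\(O(m)\) for which every set-driven learner of the class needs a word of length \(3\cdot2^m-2\)
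\cite[Lemma~2.2 and Proposition~6.4]{Kcfg}. So no polynomial data bound as in
Theorem~\ref{thm:main} holds for all observations at \(f=1\).
\end{remark}

\begin{proposition}[The fan-out bound must be supplied]
For every \(f\ge1\) there is an observation \(h\) such that \(\Cmcf{f}{h}\cup\Cmcf{f+1}{h}\) is not
identifiable from positive data.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:diagonal}, the class contains the languages \(\{w_1,\ldots,w_j\}\) for all
\(j\), together with their union. A class containing an infinite strictly increasing chain and its
union is not identifiable, by Gold's argument \cite{Gold}; see \cite[Lemma~7.4]{K}.
\end{proof}

\section{Comparison with Distributional Learning}
\label{sec:comparison}

\subsection{Fixed-observation learning}

The target class and its qualitative learnability are due to Kuriyama \cite{K}. His characteristic
sample for a reduced binary grammar exhibits a yield of every nonterminal, so his exposure size is
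at least the thickness. Theorem~\ref{thm:main} therefore gives polynomial data for all his
polynomially exposable classes with \(f\ge2\). His cubic bound for single-spine grammars has a much
smaller degree than ours. Both learners are sound on \(\Cmcf{f}{h}\), so the union of our hypothesis
with his rank-two hypothesis enjoys both data bounds and is still constructible in polynomial time.

For context-free targets, \cite{Kcfg} proves polynomial thick data for observations determined by a
prefix--suffix window and a finite group. Theorem~\ref{thm:main} needs no condition on the monoid,
but uses substitutability for pairs. The later paper \cite{Ktrade} computes data costs exponential
in the rank for explicit finite families of fan-out two. Those costs concern one specified learner.
The paper \cite{Kcomp} studies how the least size of a witnessing observation varies with the arity,
mainly for regular languages.

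\subsection{Yoshinaka's multidimensional substitutability}

For the trivial observation, \(\W{p}{h}\) is the union over all ranks \(r\) of Yoshinaka's classes
\(SL(p,r)\). His polynomial-time learner \cite{Y11} works with both \(p\) and \(r\) fixed; see also
the general framework of \cite{Y15}. For \(p\ge2\), our theorems give time and data bounds for the
whole union whose degrees do not depend on \(r\).

\subsection{Semilinear methods}

Learning through semilinear sets has precedents in the work of Abe \cite{Abe} and, for bounded equal
matrix languages, Takada \cite{Takada}. Here the target need not be bounded, and the reduction to
exponent vectors comes from substitutability. Admissibility is a higher fan-out relative of the
stratification of Ginsburg and Spanier \cite{GS}. The product construction, the removal of pumps and
the grammar for balanced words are taken from \cite{Seki,Parikh,GMS}. The passage from polynomial
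height to polynomial weight, Lemma~\ref{lem:sweep}, is where we combine thickness with the polynomial
growth of the forced congruence.

\section{Conclusion}

For every finite observation and every fan-out bound of at least two, the full class of
tuple-substitutable multiple context-free languages is learnable in polynomial time and thick data.
No restriction on rule rank or derivation shape is needed, and a counter hypothesis is constructible
in quadratic time.

Two questions remain open. The constants and the degree of the data bound grow very rapidly with the
observation, and we do not know whether that degree can be made independent of \(h\). We also do not
know whether polynomial time, polynomial thick data and hypotheses of fan-out \(f\) can be achieved
by one learner.

\begin{thebibliography}{99}
\small

\bibitem{Abe} N.~Abe. Polynomial learnability of semilinear sets. In \emph{Proc.\ COLT}, 1989.

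\bibitem{CE} A.~Clark and R.~Eyraud. Polynomial identification in the limit of substitutable
context-free languages. \emph{J.\ Mach.\ Learn.\ Res.} 8:1725--1745, 2007.

\bibitem{EHY} R.~Eyraud, J.~Heinz and R.~Yoshinaka. Efficiency in the identification in the limit
learning paradigm. In \emph{Topics in Grammatical Inference}. Springer, 2016.

\bibitem{GMS} K.~Gebhardt, F.~Meunier and S.~Salvati. \(O_n\) is an \(n\)-MCFL.
\emph{J.\ Comput.\ Syst.\ Sci.} 127, 2022. arXiv:2012.12100.

\bibitem{GS} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages.
\emph{Pacific J.\ Math.} 16:285--296, 1966.

\bibitem{Gold} E.~M. Gold. Language identification in the limit. \emph{Information and Control}
10:447--474, 1967.

\bibitem{Greibach} S.~A. Greibach. Remarks on blind and partially blind one-way multicounter
machines. \emph{Theor.\ Comput.\ Sci.} 7:311--324, 1978.

\bibitem{Ho} M.-C. Ho. The word problem of \(\mathbb Z^n\) is a multiple context-free language.
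\emph{Groups Complex.\ Cryptol.} 10:9--15, 2018.

\bibitem{K} T.~Kuriyama. The value of finite observation in positive-data learning of multiple
context-free languages. arXiv:2605.11644, 2026.

\bibitem{Kcfg} T.~Kuriyama. Distributional learning of context-free languages under fixed
finite-semigroup typing. arXiv:1409.6247, revised version.

\bibitem{Kcomp} T.~Kuriyama. Finite-monoid compression in syntactic concept lattices: arity
hierarchies and a pseudovariety trichotomy. arXiv:2608.29639, 2026.

\bibitem{Ktrade} T.~Kuriyama. Observer--fragmentation--exposure tradeoffs: from rectangular CFG
exposure to ordered MCFG scheduling. arXiv:2609.34560, 2026.

\bibitem{Parikh} R.~J. Parikh. On context-free languages. \emph{J.\ ACM} 13:570--581, 1966.

\bibitem{Seki} H.~Seki, T.~Matsumura, M.~Fujii and T.~Kasami. On multiple context-free grammars.
\emph{Theor.\ Comput.\ Sci.} 88:191--229, 1991.

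\bibitem{Takada} Y.~Takada. On learning equal matrix languages. \emph{RIMS K\^oky\^uroku} 695, 1989.

\bibitem{WT} M.~Wakatsuki and E.~Tomita. A fast algorithm for checking the inclusion for very simple
deterministic pushdown automata. \emph{IEICE Trans.\ Inf.\ Syst.} E76-D, 1993.

\bibitem{Y08} R.~Yoshinaka. Identification in the limit of \(k,l\)-substitutable context-free
languages. In \emph{Proc.\ ICGI}, 2008.

\bibitem{Y11} R.~Yoshinaka. Efficient learning of multiple context-free languages with
multidimensional substitutability from positive data. \emph{Theor.\ Comput.\ Sci.}
412:1821--1831, 2011.

\bibitem{Y15} R.~Yoshinaka. General perspective on distributionally learnable classes. In
\emph{Proc.\ 14th Meeting on the Mathematics of Language}, pages 87--98, 2015.

\end{thebibliography}

\end{document}
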